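# Learning Topology of Radial Distribution Grids with Correlated Loads and Unknown Line Impedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution grid is run as a tree, and its operator often has to infer that tree from nodal voltages. Deka, Backhaus and Chertkov showed that, for uncorrelated loads, a minimum weight spanning tree does so whatever the line impedances. This paper asks how much load correlation is compatible with such a guarantee. The spanning tree rule tolerates no positive correlation at all. Nevertheless, voltage phasors determine the topology whenever the partial correlations of the loads lie below a constant that does not depend on the size of the grid, its degrees or its impedance magnitudes. This allows linearly many unknown, well-spread common factors of arbitrary strength. A cubic-time algorithm is given for constant multiple correlation, and for order $\sqrt N$ such factors on $N$ nodes. The same results hold for voltage magnitudes if all lines have one $r/x$ ratio. For magnitudes and mixed ratios, the tolerable pairwise correlation is of exact order $1/N$.

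## I. Introduction

The switches of a distribution grid are seldom monitored in real time, so its operational tree has to be estimated. In [1], Deka, Backhaus and Chertkov weigh each pair of nodes by the variance of the difference of their voltage magnitudes, and prove that the minimum weight spanning tree is the true grid. Their theorem neither uses nor restricts the line impedances. This is valuable, because one feeder may contain both short jumpers and long laterals. However, the theorem assumes uncorrelated loads, while real loads share weather, solar generation and prices.

In this work we ask *how much unknown correlation between loads can be tolerated by a guarantee that holds for all impedance magnitudes.* A perturbation argument gives nothing here: as the ratio between two impedances grows, the margins of the known tests vanish. We show that a constant amount of correlation can still be tolerated.

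### A. Prior Work

The tutorial [2] surveys the field. For uncorrelated loads, the main alternative to [1] reads the lines from the signs of the inverse voltage covariance. This rule is due to [3] for a common $r/x$ ratio and to [4] for phasors.

The closest result to ours is in [4], which bounds the injection correlation under which its rules remain correct. For the sign rule, any such bound must depend on the impedances (see Section IV). Other treatments of correlated injections use current measurements [5] or a known injection covariance [6]. Sparse plus low-rank decompositions [7], [8] handle common factors, under conditions that couple the factors with the maximum degree. The spanning tree approach is extended to missing nodes in [9], still for uncorrelated loads.

We borrow two devices. Summing vectors over a cluster so that its internal edges cancel is the basis of graph sketching [10]. Bounding errors by an $\ell_1$ norm times a coherence is standard in sparse approximation [11].

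### B. Contribution of This Work

We use the linear power flow model of [1], with noiseless measurements at all $N$ load nodes. The answer has three parts.

1. The rule of [1] is correct for all trees and impedances exactly when no two injections, the substation's included, are positively correlated (Theorem 1).
2. With phasors, or with magnitudes and a common $r/x$ ratio, the tolerance is a constant. Small multiple correlations permit recovery in cubic time (Theorem 2), and small partial correlations already make the tree unique (Theorem 3). The constants depend only on the spread of the impedance angles and on the ratio of residual load variances at adjacent nodes. Dependence on this ratio is unavoidable (Theorem 4).
3. With magnitudes and mixed $r/x$ ratios, the best possible tolerance is of order $1/N$ (Theorem 5).

Part 2 is the main result. To our knowledge, it is the first voltage-only guarantee for unknown, positively correlated loads that is uniform in size, degree and impedance magnitudes.

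Section II sets up the model and Section III treats the spanning tree rule. Section IV derives the estimates used for learning in Section V. Section VI treats magnitudes with mixed ratios, and Section VII concludes.

## II. Grid Model and Load Statistics

**Radial Structure:** The grid is a tree $\mathcal T$ on nodes $0,1,\dots,N$, with $N\ge3$. The substation $0$ has a single neighbor $h$, which is not known. Line $e$ has impedance $z_e=r_e+ix_e$ with $r_e,x_e>0$, and admittance $w_e=1/z_e$. The set of nodes that $e$ separates from the substation is denoted by $D_e$. Every pair of nodes is a permissible line.

**Power Flow Model:** All random variables are centered. Let $\varepsilon_a,\theta_a$ be the voltage magnitude and phase deviations at node $a$, and let $p_a,q_a$ be its injections. Put $V=\varepsilon+i\theta$ and $s=p-iq$. The linear coupled model of [1] states that $V_0=0$ and that, if $e$ joins $a$ to its parent $b$,

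$$V_a-V_b=z_e\sum_{d\in D_e}s_d. \tag{1}$$

Equivalently $s=HV$, where $H$ is the Laplacian with weights $w_e$ and with row and column $0$ removed.

In two cases the magnitudes alone satisfy a real equation of the form (1):

- If $x_e=\xi r_e$ on all lines, replace $(V,s,z)$ by $(\varepsilon,\ p+\xi q,\ r)$.
- If $q=\xi p$ with $\xi\ge0$, replace $(V,s,z)$ by $(\varepsilon,\ p,\ r+\xi x)$.

Sections IV and V apply to phasors and to both real cases.

**Load Statistics:** Let $C=\mathbb E[ss^*]$ be positive definite and put $K=C^{-1}$. Then $1/K_{aa}$ is the residual variance of $s_a$ after linear regression on all other loads. The largest *partial correlation* and the largest *multiple correlation* are

$$\pi=\max_{a\ne b}\frac{|K_{ab}|}{\sqrt{K_{aa}K_{bb}}},\qquad \rho=\max_a\sqrt{1-\frac1{C_{aa}K_{aa}}}.$$

Thus $\rho^2$ is the largest share of a load's variance that the other loads explain. Both quantities vanish for uncorrelated loads.

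## III. Spanning Tree Weights under Correlated Loads

The weights of [1] are $\phi_{ab}=\operatorname{Var}(\varepsilon_a-\varepsilon_b)$. Write $s_0=p_0-iq_0=-\sum_{a\ge1}s_a$ for the substation's injection.

**Theorem 1.** *Fix a positive definite covariance for $(p,q)$. The following are equivalent.*

1. *For every $\mathcal T$ and all impedances, $\mathcal T$ is the unique minimum weight spanning tree for $\phi$.*
2. *For all distinct $a,b\in\{0,\dots,N\}$, each of $p_a,q_a$ has non-positive covariance with each of $p_b,q_b$.*

*Proof.* Write $s_A=\sum_{a\in A}s_a$. For a line $(ab)$, let $A$ be the side containing $a$. By (1), $\varepsilon_a-\varepsilon_b=\operatorname{Re}(z_{ab}s_A)$, whichever side contains the substation.

Assume Statement 2, and expand $\varepsilon_a-\varepsilon_c$ into successive differences along the path from $a$ to $c$. Any two of these have the form $\operatorname{Re}(z_es_A)$ and $-\operatorname{Re}(z_fs_B)$ with $A,B$ disjoint. Their covariance is therefore non-negative. Hence $\phi_{ac}\ge\sum_e\phi_e$, summed over the path, and every term is positive. So each non-adjacent pair is strictly heavier than every line on its path, which gives Statement 1.

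Now let Statement 2 fail for $a,b$, labeled so that $a\neq0$. By continuity there are impedances $z,z'$ for which $X=\operatorname{Re}(zs_a)$ and $Y=\operatorname{Re}(z's_b)$ have positive covariance. Take a star with center $h\notin\{0,a,b\}$, and set $z_{ha}=\eta z$ and $z_{hb}=z'$. For small $\eta>0$,

$$\phi_{ab}-\phi_{hb}=\eta^2\operatorname{Var}X-2\eta\operatorname{Cov}(X,Y)<0 .$$

Exchanging $(hb)$ for $(ab)$ gives a lighter tree, in which the substation still has degree one. ∎

Note that the assumption $\operatorname{Cov}(p_a,q_a)>0$ of [1] serves to verify Statement 2 for the pair $0,a$.

## IV. Properties of the Inverse Voltage Covariance

The observer knows the matrix

$$J=(\mathbb E[VV^*])^{-1}=H^*KH .$$

For uncorrelated loads, $\operatorname{Re}J_{ab}<0$ exactly on the lines [3], [4]. This rule is also fragile. Take the real path $0,1,2,3,4$ with $w_{12}=w_{34}=W$ and the other weights equal to $1$. Let $K$ be the identity except for $K_{14}=K_{41}=\delta$, with $\delta>0$ arbitrarily small. Then

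$$J_{23}=\delta W^2+O(W),\qquad J_{13}=-\delta W^2+O(W).$$

For large $W$, every threshold that accepts the line $(23)$ also accepts the false line $(13)$.

The remedy is to sum rows of $J$ over a set of nodes, which cancels the lines inside that set for every $K$. For a nonempty $S\subseteq\{1,\dots,N\}$ and a load node $t$, put $\sigma=1$ if $t\in S$ and $\sigma=-1$ otherwise. Define the *score*

$$\psi(S,t)=\frac{\sigma\operatorname{Re}(\mathbf 1_S^TJ\mathbf 1_t)}{\sqrt{(\mathbf 1_S^TJ\mathbf 1_S)\,J_{tt}}}. \tag{2}$$

The following assumption is in force in this section and the next.

**Assumption 1:** There are $\gamma\ge1$ and $\lambda\in(0,1]$ such that $K_{aa}\le\gamma K_{bb}$ for adjacent load nodes $a,b$, and $\operatorname{Re}(\bar w_ew_f)\ge\lambda|w_e||w_f|$ for all lines $e,f$. We put $\beta=\sqrt{\lambda/\gamma}\le1$.

The second condition bounds only the spread of the impedance angles, and it holds with $\lambda=1$ in the real cases. The magnitudes $|z_e|$ are unrestricted.

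Let $y_a$ and $\tilde y_a$ be the columns of $K^{1/2}$ and $K^{-1/2}$. Set $y_0=0$ and $\nu_a=\|y_a\|$. With $\langle u,v\rangle=u^*v$, we have for load nodes $a,b$

$$\langle y_a,y_b\rangle=K_{ab},\qquad \langle y_a,\tilde y_b\rangle=\mathbb 1\{a=b\},\qquad \|\tilde y_a\|^2=C_{aa}.$$

Consequently

$$y_a=\tilde y_a/C_{aa}+d_a,\qquad \|d_a\|^2=K_{aa}-1/C_{aa}\le\rho^2\nu_a^2. \tag{3}$$

For $b\ne a$ this gives $K_{ba}=\langle y_b,d_a\rangle$, so $\pi\le\rho$.

A line *leaves* $S$ if exactly one of its ends lies in $S$. That end is a *border node*, and $n_S$ denotes the number of border nodes. Define

$$u_S=K^{1/2}H\mathbf 1_S=\sum_{(ab):\,a\in S,\ b\notin S}w_{ab}(y_a-y_b), \tag{4}$$

and write $u_t=u_{\{t\}}$. Then $\psi(S,t)$ is the cosine between $\sigma u_S$ and $u_t$ for the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. The first lemma shows that both ends of a single leaving line have a high score.

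**Lemma 1.** *Let $\pi\le\beta^2/8$. If exactly one line leaves $S$ and $t\neq0$ is one of its ends, then $\psi(S,t)\ge\frac5{18}\beta^2$.*

*Proof.* For each neighbor $c$ of $t$, put $v_c=w_{tc}(y_t-y_c)$. By (4), $u_t=\sum_cv_c$ and $\sigma u_S=v_b$, where $(tb)$ is the leaving line.

For $c\ne b$, the product $\langle y_t-y_b,\,y_t-y_c\rangle$ equals $\nu_t^2$ plus three terms of modulus at most $\pi\gamma\nu_t^2$. Hence

$$\operatorname{Re}\langle v_b,v_c\rangle\ge(\lambda-3\pi\gamma)\,\nu_t^2|w_{tb}||w_{tc}|\ge\tfrac58\lambda\,\nu_t^2|w_{tb}||w_{tc}|.$$

For every neighbor $c$ we also have

$$\|y_t-y_c\|^2\le(1+\pi)(\nu_t^2+\nu_c^2)\le\tfrac94\gamma\nu_t^2.$$

Therefore $\operatorname{Re}\langle v_b,v_c\rangle\ge\frac5{18}\beta^2\|v_b\|\|v_c\|$, and this holds trivially for $c=b$ as well. Sum over $c$ and use $\sum_c\|v_c\|\ge\|u_t\|$. ∎

The second lemma bounds the score of a node that touches no leaving line. Note that $0.252<5/18$.

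**Lemma 2.** *Suppose $t$ is not an end of any line leaving $S$. Then $\psi(S,t)\le0.252\,\beta^2$ in each of the following cases:*

1. *$\rho\le\beta^3/8$.*
2. *$\pi n_S\le\beta^4/20$.*

*Proof.* Put $g=H\mathbf 1_S$ and $g'=H\mathbf 1_t$, so that $u_S=\sum_a g_ay_a$ and $u_t=\sum_a g'_ay_a$. Write $|g|_1=\sum_a\nu_a|g_a|$.

The vector $g'$ is supported on $t$ and its neighbors, and $g_t=0$. Each neighbor $c\neq0$ of $t$ lies on the same side of $S$ as $t$. So $\sigma g_c$ is a possibly empty sum of admittances, while $g'_c=-w_{tc}$. Assumption 1 gives

$$\sigma\operatorname{Re}(\bar g_ag'_a)\le0\quad\text{for all }a. \tag{5}$$

At a border node $a$, the entry $g_a$ is the sum of the admittances of the lines leaving $S$ at $a$. Their moduli sum to at most $|g_a|/\sqrt\lambda$. These lines therefore contribute at most $\nu_a|g_a|/\beta$ to $|g|_1$ through their outer ends. The same argument applies to the set $\{t\}$. Since $1+1/\beta\le2/\beta$,

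$$|g|_1\le\frac{2n_S}{\beta}\max_a\nu_a|g_a|,\qquad |g'|_1\le\frac2\beta\,\nu_t|g'_t|. \tag{6}$$

*Case 1.* By (3),

$$\langle u_S,u_t\rangle=\sum_a\bar g_ag'_a/C_{aa}+\sum_ag'_a\langle u_S,d_a\rangle .$$

With (5), this gives $\sigma\operatorname{Re}\langle u_S,u_t\rangle\le\rho\|u_S\|\,|g'|_1$. Moreover,

$$\|u_t\|\ge\frac{|\langle\tilde y_t,u_t\rangle|}{\|\tilde y_t\|}=\frac{|g'_t|}{\sqrt{C_{tt}}}\ge\sqrt{1-\rho^2}\;\nu_t|g'_t|.$$

By (6),

$$\psi(S,t)\le\frac{2\rho}{\beta\sqrt{1-\rho^2}}\le\frac{2\beta^2}{\sqrt{63}}<0.252\,\beta^2 .$$

*Case 2.* Split $g^*Kg'$ into diagonal and off-diagonal terms. By (5),

$$\sigma\operatorname{Re}\langle u_S,u_t\rangle\le\pi|g|_1|g'|_1.$$

Let $a$ maximize $\nu_a|g_a|$. By (6) and $\pi\le\beta/(20n_S)$,

$$\|u_S\|\ge\frac{|\langle y_a,u_S\rangle|}{\nu_a}\ge\nu_a|g_a|-\pi|g|_1\ge\frac{0.45\,\beta}{n_S}|g|_1 .$$

Likewise $\|u_t\|\ge0.45\,\beta|g'|_1$. Hence $\psi(S,t)\le\pi n_S/(0.45\,\beta)^2<0.25\,\beta^2$. ∎

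## V. Structure Learning with Correlated Loads

**Algorithm 1:** The forward pass merges adjacent clusters without deciding which nodes carry the connecting line. The backward pass then finds the lines in reverse order.

> **Input:** $J$ and $\beta$. **Output:** the lines of $\mathcal T$.
>
> 1. Start with the clusters $\{1\},\dots,\{N\}$. Say that a cluster $B$ *points to* a load node $t\notin B$ if $\psi(B,t)>0.265\,\beta^2$.
> 2. For $j=1,\dots,N-1$: among the clusters that point to some node, take one with the fewest nodes. Merge it with the cluster of a node to which it points.
> 3. Let $h$ maximize $\psi(\{1,\dots,N\},\cdot)$, and output $(0h)$.
> 4. For $j=N-1,\dots,1$: join the clusters present just before merge $j$ by the lines $e_{j+1},\dots,e_{N-1}$. Let $S$ be the union of the clusters not connected to that of $h$. Output $e_j=(ab)$, where $a$ and $b$ maximize $\psi(S,\cdot)$ over the load nodes inside and outside $S$, respectively.

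Call a sequence of $N-1$ merges *valid* for $\mathcal T$ if each merge unites two clusters joined by a line of $\mathcal T$.

**Lemma 3.** *Let $\rho\le\beta^3/8$ or $\pi\le\beta^4/20$. Given any valid sequence, Steps 3 and 4 output $\mathcal T$.*

*Proof.* If one line leaves $S$, then $n_S=1$. By Lemmas 1 and 2, the load nodes at the ends of that line score strictly higher than all others. For $S=\{1,\dots,N\}$, this proves that Step 3 is correct.

In a valid sequence all clusters are connected. So merge $j$ corresponds to a unique line $e_j$, and these are all the lines other than $(0h)$. The clusters present before merge $j$ form a tree with edges $e_j,\dots,e_{N-1}$. If the later lines have been found correctly, the set in Step 4 is therefore $S=D_{e_j}$. Only $e_j$ leaves this set, so its two ends are found. Descending induction completes the proof. ∎

**Theorem 2.** *If $\rho\le\beta^3/8$, or if $\pi\le\beta^4/(20\sqrt N)$, then Algorithm 1 outputs $\mathcal T$.*

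*Proof.* By Lemma 3, it suffices to show that Step 2 produces a valid sequence. Suppose the merges so far are valid and at least two clusters remain. The clusters form a tree, which we root at the cluster of $h$. Call its non-root leaves *terminal*. Exactly one line leaves a terminal cluster, and its outer end is a load node. By Lemma 1, every terminal cluster points to a node, so the step can be executed.

Let $B$ be the chosen cluster, pointing to $t$. One line leaves $B$ toward the substation, and some number $d\geq0$ of lines leave away from it. These $d$ lines lead to disjoint subtrees, each containing a terminal cluster. By the choice of $B$, each such cluster has at least $|B|$ nodes. Hence $(d+1)|B|\le N$, and

$$n_B\le\min(|B|,\,d+1)\le\sqrt N .$$

Thus Lemma 2 applies to $B$ under either hypothesis. It shows that $t$ is an end of a line leaving $B$, so the merge is valid. ∎

For uniqueness of the tree, the factor $\sqrt N$ can be removed. The reason is that two competing trees always have a cluster of small degree in both.

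**Theorem 3.** *Suppose two grids on the same nodes both satisfy Assumption 1 with parameter $\beta$, and both have $\pi\le\beta^4/40$. Their impedances and load covariances may differ. If their voltage covariances are equal, then so are their trees.*

*Proof.* The grids share $J$, and hence $\psi$. We construct a sequence of merges that is valid for both trees $\mathcal T$ and $\mathcal T'$.

Suppose there are $M\ge2$ clusters, each connected in both trees. In either tree, the numbers of lines leaving the clusters sum to $2(M-1)+1$, where the last term counts the substation line. The total over both trees is less than $4M$, and every individual count is at least one. So some cluster $B$ is left by exactly one line in one tree, say $\mathcal T$, and by at most two lines in $\mathcal T'$.

Since $M\ge2$, the outer end $t$ of the line in $\mathcal T$ is a load node. Lemma 1 for the first grid gives $\psi(B,t)\ge\frac5{18}\beta^2$. In the second grid $n_B\le2$, so Case 2 of Lemma 2 forces $t$ to be adjacent to $B$ in $\mathcal T'$ too. Merge $B$ with the cluster of $t$ and repeat.

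Steps 3 and 4 use only $J$ and the resulting sequence. By Lemma 3, their output equals both $\mathcal T$ and $\mathcal T'$. ∎

**Common Factors:** Suppose each load has a private part and also responds to $k$ unobserved factors. Then

$$C=\Lambda^{1/2}(I+GG^*)\Lambda^{1/2},$$

with $\Lambda$ positive diagonal and $G$ of size $N\times k$. Let $\Pi$ be the orthogonal projector onto the range of $G$, and put $\mu=\max_a\Pi_{aa}$. The factors are *spread* if $\mu\le\mu_0k/N$ for a constant $\mu_0$, which is an incoherence condition of the kind used in [7]. It places no bound on their strength.

**Corollary 1.** *Fix $\lambda$, $\mu_0$ and a bound on $\Lambda_{aa}/\Lambda_{bb}$ across lines. There is a $c>0$, depending only on these, such that:*

1. *Theorem 3 applies to $k\le cN$ spread factors.*
2. *Theorem 2 applies to $k\le c\sqrt N$ spread factors.*
3. *Theorem 2 applies to arbitrary factors that account for at most a fraction $c$ of each load's variance.*

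*Proof.* We have $K=\Lambda^{-1/2}(I-Q)\Lambda^{-1/2}$, where $Q=G(I+G^*G)^{-1}G^*$ satisfies $0\preceq Q\preceq\Pi$. Thus $|Q_{ab}|\le\mu$. It follows that $\pi\le\mu/(1-\mu)$ and $1-\mu\le\Lambda_{aa}K_{aa}\le1$. The second bound keeps $\beta$ bounded below, and Statements 1 and 2 follow.

For Statement 3, we have $\Lambda_{aa}\le1/K_{aa}\le C_{aa}\le\Lambda_{aa}/(1-c)$. This bounds $\gamma$ and gives $\rho^2\le c$. ∎

**Algorithm Complexity:** Each iteration of either pass takes $O(N^2)$ operations. The total, including the inversion that gives $J$, is $O(N^3)$.

**Finite Samples:** If $(1-\eta)J\preceq\hat J\preceq(1+\eta)J$, then replacing $J$ by $\hat J$ changes every score by at most $2\eta/(1-\eta)$. For $\eta=\beta^2/200$, this is less than the distance from the threshold to the bounds of Lemmas 1 and 2. So Theorem 2 remains true for $\hat J$.

The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [12]. Take $n=2N$ and $t=\sqrt{2N}$. For Gaussian loads, $O(N/\beta^4)$ independent samples then suffice with probability at least $1-2e^{-N}$.

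**Necessity of the Variance Condition:** Our counterexamples use any tree in which $h$ has exactly two children, a leaf $\ell$ and another node $c$. Put $U=\varepsilon_\ell-\varepsilon_h$, and suppose that

$$\operatorname{Cov}(U,\varepsilon_h)=-\tfrac12\operatorname{Var}U,\qquad \operatorname{Cov}(U,\varepsilon_a)=0\quad(a\ne h,\ell). \tag{7}$$

Then $\varepsilon_\ell$ and $\varepsilon_h$ have equal variances, and equal covariances with every other magnitude. Exchanging the labels $h$ and $\ell$ thus gives a grid with a different tree and the same covariance of $\varepsilon$.

**Theorem 4.** *For all $N\geq3$, $\gamma>1$ and $\rho_0>\gamma^{-1/2}$, there are two grids with different trees and equal voltage covariances that satisfy Assumption 1 with this $\gamma$ and $\lambda=1$, and have $\pi\le\rho\le\rho_0$.*

*Proof.* Choose $\gamma_0\in(1,\gamma)$ with $\gamma_0^{-1/2}<\rho_0$. In the real case, give $(h\ell)$ impedance $r$ and all other lines impedance $1$. Let $s_\ell$ have variance $1$, let $s_h$ have variance $\gamma_0$, and let the other loads have variance $\gamma_0-1$. The only nonzero cross-covariances are

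$$\operatorname{Cov}(s_\ell,s_h)=-1-r,\qquad\operatorname{Cov}(s_\ell,s_c)=r/2 .$$

By (1), $s_\ell$ has covariance $-r/2$ with $\varepsilon_h$, covariance $r/2$ with $\varepsilon_c-\varepsilon_h$, and covariance zero with the differences on all lines below $c$. As $U=rs_\ell$, condition (7) holds.

At $r=0$, the matrix $C$ is positive definite and $\rho=\gamma_0^{-1/2}$. Also $K_{\ell\ell}=\gamma_0/(\gamma_0-1)$, and every other $K_{aa}$ equals $1/(\gamma_0-1)$. By continuity, all requirements hold for small $r>0$.

For phasors, multiply all impedances by a common $\zeta$ in the open first quadrant. Let the real and imaginary parts of $\zeta s$ be independent copies of the loads above. ∎

## VI. Structure Learning with Magnitudes and Mixed Line Ratios

We return to the measurements of [1], namely $\varepsilon$ alone with arbitrary $r/x$ ratios. Put $\zeta_e=z_e/|z_e|$ and fix $\alpha\in(0,1)$.

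**Assumption 2:** For all lines $e,f$ and load nodes $a,b$, the covariance of $\operatorname{Re}(\zeta_es_a)$ and $\operatorname{Re}(\zeta_fs_b)$ lies in $[\alpha,1]$ if $a=b$, and has modulus at most $\delta/N$ if $a\ne b$.

The upper bound $1$ is a choice of units. Impedance magnitudes are again unrestricted.

**Theorem 5.**

1. *Under Assumption 2 with $\delta\le\alpha^3/8$, the tree can be computed from $\alpha$ and the covariance of $\varepsilon$ in $O(N^2)$ operations.*
2. *There is a $\delta$, depending only on $\alpha$, such that for all large $N$ two grids satisfying Assumption 2 have different trees and the same covariance of $\varepsilon$. Both have $\pi=O(1/N)$, $\rho=O(N^{-1/2})$ and $\beta$ bounded below.*

*Proof.* 1) Put $F_e=\operatorname{Re}(\zeta_e\sum_{a\in D_e}s_a)$, so that the magnitude difference across $e$ is $|z_e|F_e$. Write $n_e=|D_e|$, $\alpha_-=\alpha-\delta$ and $\alpha_+=1+\delta$. Summing the bounds of Assumption 2 gives

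$$\begin{aligned}\alpha_-n_f\le\operatorname{Cov}(F_e,F_f)&\le\alpha_+n_f&&\text{if }D_f\subseteq D_e,\\ |\operatorname{Cov}(F_e,F_f)|&\le\delta n_en_f/N&&\text{if }D_e\cap D_f=\emptyset.\end{aligned} \tag{8}$$

By the first line, $\operatorname{Var}\varepsilon_a$ increases strictly along every path away from the substation. Insert the nodes in order of increasing variance. Then $h$ comes first, and each node comes after its ancestors.

To insert a node $v$, walk down the tree built so far, starting at $h$. Suppose the walk has reached an ancestor $t$ of $v$. For a line $e$ already found, the quantity

$$\chi_e=\operatorname{Cov}(\varepsilon_v-\varepsilon_t,\,F_e)/\sqrt{\operatorname{Var}F_e}$$

is observable, because $|z_e|$ cancels. Let $L=N^{-1/2}\sum_f|z_f|n_f$, summed over the path from $t$ to $v$. For a child $b$ of $t$ already inserted, (8) gives

$$\frac{\alpha_-}{\sqrt{\alpha_+}}\le\frac{\chi_{0h}}L\le\frac{\alpha_+}{\sqrt{\alpha_-}},\qquad \frac{\chi_{tb}}L\ \begin{cases}\ge\alpha_-/\sqrt{\alpha_+}&\text{if }v\in D_{tb},\\ \le\delta/\sqrt{\alpha_-}&\text{otherwise.}\end{cases}$$

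Put $\kappa=\alpha_-/\alpha_+$, which exceeds $\alpha/2$. The ratio $\chi_{tb}/\chi_{0h}$ is at least $\kappa^{3/2}>(\alpha/2)^{3/2}$ in the first case. It is at most $\delta\kappa^{-3/2}<(\alpha/2)^{3/2}$ in the second.

Move to the child whose ratio exceeds $(\alpha/2)^{3/2}$. If there is none, $t$ is the parent of $v$. Each insertion takes $O(N)$ operations.

2) Take the tree used for (7), and let $\Theta=\arccos\alpha$. Choose $\zeta$ with $|\zeta|=1$ such that $\zeta$ and $\zeta e^{i\Theta}$ lie in the open first quadrant. Give $(0h)$ impedance $\zeta e^{i\Theta}$, give $(h\ell)$ impedance $\zeta/N$, and give all other lines impedance $\zeta$.

Write $\zeta s_a=X_a+iY_a$, where all $X_a,Y_a$ have unit variance. Their only nonzero cross-covariances are

$$\operatorname{Cov}(X_\ell,X_c)=\frac1{2N},\qquad\operatorname{Cov}(X_\ell,Y_a)=\omega\quad(a\ne\ell).$$

Since $\varepsilon_h=\cos\Theta\sum_a X_a-\sin\Theta\sum_a Y_a$, we can choose $\omega=O(1/N)$ so that

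$$\operatorname{Cov}(X_\ell,\varepsilon_h)=\Big(1+\frac1{2N}\Big)\cos\Theta-(N-1)\,\omega\sin\Theta=-\frac1{2N}.$$

Also $X_\ell$ has covariance $1/(2N)$ with $\varepsilon_c-\varepsilon_h$, and covariance zero with the differences below $c$. As $U=X_\ell/N$, condition (7) holds.

The covariance of $(X,Y)$ differs from the identity by $O(N^{-1/2})$ in norm, so it is positive definite for large $N$. In Assumption 2, the same-node covariances equal $1$ or $\alpha$, and the others are $O(1/N)$.

Finally, $C=2I+E$, where $E$ has zero diagonal, entries $O(1/N)$ and norm $O(N^{-1/2})$. Hence $K=I/2-E/4+O(1/N)$ in norm. This gives the claims on $\pi$, $\rho$ and $\beta$. ∎

A single line with a different $r/x$ ratio thus makes these two grids indistinguishable from the covariance of their magnitudes. For large $N$, Theorem 2 recovers each of them from phasors.

## VII. Conclusions

The spanning tree rule and the sign rule can both fail under arbitrarily weak load correlation. The voltage covariance is more informative than either rule suggests. Given phasors or a common $r/x$ ratio, it determines a radial grid under a constant amount of correlation, regardless of size, degrees and impedance magnitudes. Given magnitudes and mixed ratios, the tolerance falls to order $1/N$.

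Our results concern the linear, noiseless model. We have not optimized the constants or run experiments. Two questions remain open. The first is whether a polynomial-time algorithm exists in the whole range of Theorem 3. The second is the exact tolerance for $\rho$ at $\lambda=1$, which Theorems 2 and 4 place between $\gamma^{-3/2}/8$ and $\gamma^{-1/2}$.
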